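# A SHORT PROOF OF THE CONVERGENCE OF CURVILINEAR SEARCH ALGORITHMS TO SECOND ORDER POINTS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of Amaya's theorem that the adherent points of a curvilinear search of Armijo type satisfy the second order necessary conditions for a minimum. The hypotheses are his: a compact level set, and trajectories that leave each point with negative slope, or with zero slope and negative curvature. We also state the continuity with respect to the starting point that his proof uses tacitly, and show that the theorem fails without it. The proof rests on one observation: near a point that violates the second order conditions, the residual of the Armijo test is decreasing or concave on a fixed interval of steps.

**AMS Classifications:** 65K05, 90C30.

**Key Words:** unconstrained optimization, curvilinear search, Armijo rule, second order points, negative curvature.

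## 1.- Introduction

A descent method can be kept from converging to points where the hessian has a negative eigenvalue by searching along curves that use negative curvature. Particular curves were studied by McCormick [7], Moré and Sorensen [8], Auslender [3] and Goldfarb [5]. Amaya [1, Theorem 3.1] gave a convergence theorem for general twice differentiable trajectories and arbitrary initial trial steps.

His proof first establishes, by cases, that the stepsize exists. It then treats separately the subsequences of steps that tend to zero, through Taylor's formula and two passages to the limit, and those that do not, through the convergence of two series. The recent first order theorem of Donnini, Lapucci and Mansueto [4, Proposition 2] also expands the function at a rejected step and passes to the limit. Goldfarb, Mu, Wright and Zhou [6, Lemma 4] instead bound the steps from below, but for one particular family of curves, using Lipschitz hessians and explicit remainder estimates.

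Here a single sign argument, Lemma 3.1, gives both the termination of backtracking and a local lower bound on the steps. The theorem then follows from one inequality. No expansion, remainder estimate or series is needed, and there is no discussion of whether the steps tend to zero. We work under Amaya's hypotheses, including the continuity that he uses without stating it, which is (3.4) below.

Several ingredients are known. The acceptance of small steps along one fixed curve is classical; see [8], and [11, Lemma 3.1] for straight lines. The residual of the Armijo test is a standard auxiliary function [9]. Deducing convergence from a locally uniform decrease is the principle of Polak's algorithm models [10]. Our contribution is the proof of uniform acceptance by monotonicity or concavity, and the resulting simplification. No cited result is used in the proofs.

Sections 2 and 3 contain the complete proof. Sections 4 and 5 return to the two applications in [1], the second under a uniformity condition on the directions.

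## 2.- The algorithm.

Let $f:R^n\to R$ be of class $C^2$, with hessian $H$, and let

$$M=\{x\in R^n : \nabla f(x)=0 \text{ and } H(x) \text{ is positive semidefinite}\}.$$

For each $x$ we are given a trajectory $d(t,x)$, of class $C^2$ in $t\ge 0$, with $d(0,x)=x$. Put $\varphi_x(t)=f(d(t,x))$. Writing dots for derivatives of $d$ in $t$, we have

$$\begin{aligned}
\varphi_x'(0)&=\langle\nabla f(x),\dot d(0,x)\rangle,\\
\varphi_x''(0)&=\langle H(x)\dot d(0,x),\dot d(0,x)\rangle+\langle\nabla f(x),\ddot d(0,x)\rangle .
\end{aligned}\tag{2.1}$$

Fix $\delta,\beta\in\,]0,1[$ and define

$$\Delta_x=\min\{0,\varphi_x''(0)\},\qquad q_x(t)=t\varphi_x'(0)+\frac{t^2}{2}\Delta_x,$$

$$\psi_x(t)=\varphi_x(t)-f(x)-\delta q_x(t).\tag{2.2}$$

A step $t$ is *accepted* at $x$ if $\psi_x(t)\le0$, and *rejected* otherwise. This is the second order version of Armijo's test [2] used in [1].

Starting from $x_0$, the algorithm sets

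$$x_{k+1}=\begin{cases}x_k&\text{if }x_k\in M,\\ d(t_k,x_k)&\text{if }x_k\notin M,\end{cases}\tag{2.3}$$

where $t_k$ is obtained from an arbitrary trial step $\alpha_k>0$ as follows.

- If $\alpha_k$ is rejected, $t_k$ is the first accepted term of $\alpha_k\beta,\ \alpha_k\beta^2,\dots$
- If $\alpha_k$ is accepted, $t_k$ is $\beta$ times the first rejected term of $\alpha_k/\beta,\ \alpha_k/\beta^2,\dots$

Either way,

$$t_k\text{ is accepted and }t_k/\beta\text{ is rejected at }x_k.\tag{2.4}$$

## 3.- Convergence of the algorithm.

The assumptions stated in [1] are

$$L=\{x\in R^n: f(x)\le f(x_0)\}\text{ is compact},\tag{3.1}$$

$$\varphi_x'(0)\le0\quad\text{for all }x\notin M,\tag{3.2}$$

$$\varphi_x''(0)<0\quad\text{whenever }x\notin M\text{ and }\varphi_x'(0)=0.\tag{3.3}$$

The one left implicit there is

$$\varphi_x'(t)\text{ and }\varphi_x''(t)\text{ are continuous in }(t,x)\text{ at }(0,z),\text{ for each }z\notin M.\tag{3.4}$$

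It holds, for instance, if $d$, $\dot d$ and $\ddot d$ are continuous in $(t,x)$. Remark 3.1 shows where [1] uses it and why it cannot be omitted.

By (2.1), $\varphi_x'(0)=0$ on $M$, so the inequality in (3.2) holds at every $x$. Moreover, by (3.2) and (3.3), for $x\notin M$ the two coefficients of $q_x$ are nonpositive and not both zero. Hence

$$\text{for }x\notin M,\quad q_x\text{ decreases strictly from }q_x(0)=0\text{ to }-\infty.\tag{3.5}$$

**Lemma 3.1.** *Assume (3.2), (3.3) and (3.4), and let $z\notin M$. There are $\tau>0$ and a neighbourhood $V$ of $z$ such that every step $t\in[0,\tau]$ is accepted at every $x\in V$.*

**Proof:** By (3.4), the derivatives

$$\psi_x'(t)=\varphi_x'(t)-\delta\varphi_x'(0)-\delta t\Delta_x,\qquad \psi_x''(t)=\varphi_x''(t)-\delta\Delta_x$$

are continuous at $(t,x)=(0,z)$. One of them is negative there: $\psi_z'(0)=(1-\delta)\varphi_z'(0)\le0$, and if this vanishes, then $\psi_z''(0)=(1-\delta)\varphi_z''(0)<0$ by (3.3).

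That derivative stays negative on some set $[0,\tau]\times V$. So, for $x\in V$, the function $\psi_x$ is decreasing or concave on $[0,\tau]$. Since $\psi_x(0)=0$ and $\psi_x'(0)=(1-\delta)\varphi_x'(0)\le0$, either property gives $\psi_x\le0$ on $[0,\tau]$. ■

**Theorem 3.1.** *Assume (3.1)–(3.4). For any trial steps $\alpha_k>0$, the stepsizes $t_k$ exist, the sequence $\{x_k\}$ has an adherent point, and all its adherent points belong to $M$.*

**Proof:** By (3.1), $f$ is bounded below. At $x_k\notin M$, all large steps are therefore rejected, by (3.5), and all small steps are accepted, by the lemma. Thus $t_k$ exists. Accepted steps do not increase $f$, so $\{x_k\}$ stays in $L$ and has an adherent point, and $f(x_{k+1})-f(x_k)\to0$.

Suppose that $x_{k_j}\to z\notin M$. Then no iterate lies in $M$, since the sequence would stay at that iterate. Take $\tau$ and $V$ from the lemma. For large $j$ we have $x_{k_j}\in V$, so the rejected step $t_{k_j}/\beta$ exceeds $\tau$. By (2.4), (3.5) and (3.4),

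$$f(x_{k_j+1})-f(x_{k_j})\ \le\ \delta q_{x_{k_j}}(t_{k_j})\ \le\ \delta q_{x_{k_j}}(\beta\tau)\ \longrightarrow\ \delta q_z(\beta\tau)<0 .$$

This is impossible, because the left hand side tends to zero. ■

**Remark 3.1.** Part A of the proof in [1] invokes continuity to obtain $\varphi_x'(0)\to\varphi_z'(0)$ and $\varphi_x''(t)\to\varphi_z''(0)$ as $x\to z\notin M$ and $t\to0$. Since $\varphi_x'(t)=\varphi_x'(0)+\int_0^t\varphi_x''$, these two limits are equivalent to (3.4). So we assume the same continuity as that proof does.

With (3.1)–(3.3) alone the statement is false. Take $n=1$, $f(x)=x^2$, $x_0=2$ and

$$d(t,x)=\begin{cases}1+(x-1)e^{-t}&\text{if }x>1,\\ xe^{-t}&\text{if }x\le1.\end{cases}$$

Then $M=\{0\}$, every trajectory is smooth in $t$, and $\varphi_x'(0)<0$ for all $x\ne0$. Hence (3.1)–(3.3) hold. The stepsizes exist as above, because the continuity in (3.4) holds at every $z>1$. But all iterates lie in $]1,2]$, so no adherent point belongs to $M$.

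In applications the trajectory involves choices, such as the sign of an eigenvector, that need not be continuous in $x$. As in [4], these can be treated as parameters.

**Corollary 3.1.** *Assume (3.1). Let $P$ be a compact metric space, and let $d(t,p)$, for $p\in P$, be trajectories with $d,\dot d,\ddot d$ continuous in $(t,p)$. Suppose that whenever $d(0,p)\notin M$, the function $\varphi_p(t)=f(d(t,p))$ satisfies $\varphi_p'(0)\le0$, with $\varphi_p''(0)<0$ in case of equality. If the search at each $x_k\notin M$ is made along some $d(\cdot,p_k)$ with $d(0,p_k)=x_k$, then the conclusions of Theorem 3.1 hold.*

**Proof:** Index $\varphi,\Delta,q,\psi$ by $p$ instead of $x$. The proof of the lemma gives $\tau$ and a neighbourhood in $P$ for each $\bar p$ with $d(0,\bar p)\notin M$. In the proof of the theorem, refine the subsequence so that $p_{k_j}\to\bar p$. Then $d(0,\bar p)=z$, and the rest is unchanged. ■

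## 4.- A gradient path type algorithm.

Assume (3.1). Write $g=\nabla f(x)$, and let $u_1,\dots,u_n$ be orthonormal eigenvectors of $H(x)$, with eigenvalues $\lambda_1,\dots,\lambda_n$. Auslender's trajectory [3], in the form given in [1], can be written

$$d(t,p)=x-\sum_{i=1}^n\Big(\int_0^te^{-s\lambda_i}\,ds\Big)\big(\langle u_i,g\rangle+\sigma_i\big)u_i .\tag{4.1}$$

Here $\sigma_i=0$ if $\lambda_i\ge0$. If $\lambda_i<0$, then $\sigma_i=1$ when $\langle u_i,g\rangle>0$, and $\sigma_i=-1$ otherwise.

Let $P$ consist of all $p=(x,u,\lambda,\sigma)$ such that $x\in L$, $(u,\lambda)$ is an orthonormal eigensystem of $H(x)$, and for each $i$

$$\sigma_i\in\{-1,0,1\},\qquad\sigma_i\langle u_i,g\rangle\ge0,\qquad\sigma_i^2\lambda_i=\min\{0,\lambda_i\}.$$

This set is compact and contains the choices just described, and $d,\dot d,\ddot d$ are continuous in $(t,p)$. Since $\dot d(0,p)=-g-\sum_i\sigma_iu_i$, formula (2.1) gives

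$$\varphi_p'(0)=-\|g\|^2-\sum_i\sigma_i\langle u_i,g\rangle\le-\|g\|^2 .$$

If $\varphi_p'(0)=0$, then $g=0$ and $\varphi_p''(0)=\sum_i\min\{0,\lambda_i\}$, which is negative for $x\notin M$. By Corollary 3.1, every adherent point of the algorithm belongs to $M$.

## 5.- A negative curvature strategy.

Assume (3.1) again, and consider the curve of Moré and Sorensen [8],

$$d(t,p)=x+t^2s+tr,\qquad p=(x,s,r).\tag{5.1}$$

Let $C>0$, and let $\mu$ be continuous on $L$ and positive on $L\setminus M$. Suppose that the directions used at each iterate $x$ satisfy

$$\|s\|,\|r\|\le C,\qquad\langle\nabla f(x),r\rangle\le0,\qquad\langle H(x)r,r\rangle+2\langle\nabla f(x),s\rangle\le-\mu(x).\tag{5.2}$$

The triples with $x\in L$ that satisfy (5.2) form a compact set $P$. By (2.1), the last two conditions say that $\varphi_p'(0)\le0$ and $\varphi_p''(0)\le-\mu(x)$. Corollary 3.1 applies, so every adherent point belongs to $M$.

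For example, let $u$ be a unit eigenvector for the least eigenvalue $\lambda_{\min}$ of $H(x)$, signed so that $\langle\nabla f(x),u\rangle\le0$, and put $\nu=\max\{0,-\lambda_{\min}\}$. Then $s=-\nabla f(x)$ and $r=\sqrt\nu\,u$ satisfy (5.2) with $\mu=\nu^2+2\|\nabla f\|^2$ and a suitable $C$.

The sign conditions that define a descent pair in [1, Section 5] do not suffice without some uniformity such as (5.2). Take $f(x)=\|x\|^2$ on $R^2$, $x_0\ne0$, $r_k=0$, and unit vectors $s_k$ with $\langle x_k,s_k\rangle=-2^{-k-1}\|x_k\|$. These are descent pairs. Yet any step gives $\|x_{k+1}\|^2\ge(1-4^{-k-1})\|x_k\|^2$, so $\|x_k\|^2\ge\frac23\|x_0\|^2$ for all $k$, while $M=\{0\}$.

## References

[1] Amaya, J., Convergence of Curvilinear Search Algorithms to Second Order Points, *Revista de Matemáticas Aplicadas*, **10** (1989), 71-79.

[2] Armijo, L., Minimization of Functions Having Lipschitz Continuous First Partial Derivatives, *Pacific Journal of Mathematics*, **16** (1966), 1-3.

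[3] Auslender, A., Algorithms for Computing Points that Satisfy Second Order Necessary Conditions, *Proceedings IIASA Meeting*, Ed. by Wierzbicki, Springer Verlag (1979), as cited in [1].

[4] Donnini, F., M. Lapucci and P. Mansueto, Efficient Globalization of Heavy-Ball Type Methods for Unconstrained Optimization Based on Curve Searches, arXiv:2505.19705 (2025).

[5] Goldfarb, D., Curvilinear Path Steplength Algorithms for Minimization which use Directions of Negative Curvature, *Mathematical Programming*, **18** (1980), 31-40.

[6] Goldfarb, D., C. Mu, J. Wright and C. Zhou, Using Negative Curvature in Solving Nonlinear Programs, arXiv:1706.00896 (2017).

[7] McCormick, G., A Modification of Armijo's Step-Size Rule for Negative Curvature, *Mathematical Programming*, **13** (1977), 111-115.

[8] Moré, J. J. and D. C. Sorensen, On the use of Directions of Negative Curvature in a Modified Newton Method, *Mathematical Programming*, **16** (1979), 1-20.

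[9] Moré, J. J. and D. J. Thuente, Line Search Algorithms with Guaranteed Sufficient Decrease, *ACM Transactions on Mathematical Software*, **20** (1994), 286-307.

[10] Polak, E., *Computational Methods in Optimization: A Unified Approach*, Academic Press (1971).

[11] Zeng, H., Y. Liu, W. Ouyang and A. Milzarek, A MINRES-based Linesearch Algorithm for Nonconvex Optimization with Non-positive Curvature Detection, arXiv:2601.01575 (2026).
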